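\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\set}{\mathcal}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\Hb}{H_{\mathrm{b}}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\begin{document}

\title{A Short Proof of the Capacity Theorem for the State-Dependent
Channel with a Cribbing Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the Lapidoth--Steinberg capacity theorem for
finite-alphabet memoryless channels with IID states and a rate-limited
helper that sees the states causally and the inputs strictly causally.
The direct part uses two ordinary codebooks and a running sum. The
converse takes the helper's and the encoder's Shannon strategies as
auxiliaries, and the structure of the maximizing distribution follows
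from this choice.
\end{abstract}

\section{Introduction}

A terminal that sees a symbol just before it acts can settle in advance
on a rule for responding to that symbol. Such rules are called Shannon
strategies. Shannon~\cite{Sh58} found the capacity with causal state
information at the encoder by treating them as the channel inputs.

Lapidoth and Wang~\cite{LW} placed a helper between the state and the
encoder and allowed it one symbol from a fixed alphabet per channel use.
They showed that knowing the message can make the helper more useful.
Lapidoth and Steinberg~\cite{LS} then determined the capacity when the
helper is not told the message but cribs, in the sense of Willems and
van der Meulen~\cite{WvdM}, the past channel inputs.

The direct part of~\cite{LS} draws a superposition codebook for each
sub-block. Its converse produces auxiliaries whose alphabets grow with
the blocklength. Shrinking these alphabets destroys the deterministic
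laws of the helper and the encoder. These laws are then restored by two
functional representations, after which the rate bounds must be checked
again. (We refer throughout to the arXiv version.)

Here we prove the whole theorem, including its assertions on the
maximizer, with three simplifications:
\begin{enumerate}
\item Two independent IID codebooks serve all the sub-blocks. One is
indexed by the current sub-message, and the other by the sum of the
earlier ones. Every decoding step is then an instance of Shannon's
point-to-point theorem.
\item The auxiliaries of the converse are the two terminals' current
strategies. Their alphabets are fixed, and they come with the required
deterministic laws and Markov chain.
\item Reducing the alphabets only reweights strategies, so nothing needs
to be restored afterwards.
\end{enumerate}
Beyond basic information inequalities, the proof uses only Shannon's
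random-coding theorem and Carath\'eodory's theorem.

We keep from~\cite{LS} the block-Markov schedule, in which the helper
decodes forward and the receiver backward~\cite{WvdM}, and the starting
points of the two converse bounds. The other tools also have precedents.
Combining independent codebooks symbol by symbol is Cover's original
form of superposition~\cite{Co72,WSBK}. The table that makes our
auxiliaries independent is the elementary form of functional
representation~\cite{WvdM,EGK}. Forwarding a bin index or parity of
decoded messages is familiar from relaying and network
coding~\cite{CEG,RY}. Shannon strategies were applied to degraded relay
channels with states in~\cite{SK} and to general networks in~\cite{Kr}.

\section{Problem Statement and Main Result}

The channel $W_{Y|XS}$ is memoryless, and its states are IID~$\sim P_S$.
The input, output, state, and assistance alphabets $\set X$, $\set Y$,
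$\set S$, and $\set T$ are finite, with $|\set T|\ge2$. Logarithms are
to base two, and $S^i$ stands for $(S_1,\dots,S_i)$.

In a scheme of blocklength $n$ and rate $R$, the message $M$ is uniform
over $\lceil 2^{nR}\rceil$ values and independent of the states. At
Time~$i$ the helper and then the encoder produce
\begin{equation}
T_i=h_i(X^{i-1},S^i),\qquad X_i=f_i(M,T^i),\label{eq:scheme}
\end{equation}
where $h_i$ and $f_i$ are deterministic. The receiver guesses $M$ from
$Y^n$ and errs with probability $\Pe$. The capacity $C$ is the supremum
of the rates at which there are schemes with $\Pe\to0$ as $n\to\infty$.

Let
\begin{equation}
C^{(I)}=\sup\min\bigl\{I(UV;Y),\,I(U;X|VT)\bigr\},\label{eq:CI}
\end{equation}
where $U$ and $V$ have arbitrary finite alphabets and the joint
probability mass function (PMF) factors as
\begin{equation}
P_S\,P_{UV}\,P_{T|VS}\,P_{X|UVT}\,W_{Y|XS}.\label{eq:law}
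\end{equation}

By a \emph{strategy pair} we mean a pair of random mappings
$F\colon\set T\to\set X$ and $G\colon\set S\to\set T$, with $(F,G)$
independent of $S\sim P_S$. It generates
\begin{equation}
T=G(S),\quad X=F(T),\quad Y\sim W_{Y|XS}(\cdot|X,S).\label{eq:pair}
\end{equation}
Let
\begin{equation}
C^\star=\max_{P_{FG}}\min\bigl\{I(FG;Y),\,H(X|GT)\bigr\}.
\label{eq:Cstar}
\end{equation}
This maximum exists because the objective is continuous on a
finite-dimensional simplex.

The following is Theorem~1 of~\cite{LS}, to which we add the
expression~$C^\star$.

\begin{theorem}\label{thm:main}
In the above setting,
\begin{equation}
C=C^{(I)}=C^\star.
\end{equation}
The supremum in~\eqref{eq:CI} is attained by a PMF that has all of the
following properties:
\begin{enumerate}
\item $P_{T|VS}$ and $P_{X|UVT}$ take only the values $0$ and $1$.
\item With $L=|\set X||\set T||\set S|+1$,
\begin{align*}
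|\set V|&\le L^2|\set S|(|\set T|-1)+L,\\
|\set U|&\le L^3|\set T|(|\set X|-1)+L.
\end{align*}
\item $V\to U\to(XTS)\to Y$ is a Markov chain.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. The maximizer it produces also
satisfies
\begin{equation}
|\set V|\le K+2,\qquad|\set U|\le(K+1)(K+2),\label{eq:card}
\end{equation}
where $K=|\set X||\set S|$.

\begin{remark}
Formula~\eqref{eq:Cstar} has a relay interpretation, which our proof
does not use. Let a sender choose $F$, and let a relay choose $G$ and
observe $(S,X)$. This relay channel is physically degraded, and
$I(F;SX|G)=H(X|GT)$. By Cover and El~Gamal~\cite{CEG}, its capacity is
therefore $C^\star$ with or without feedback. Every relay code without
feedback is a scheme of the form~\eqref{eq:scheme}, and every such
scheme is a relay code with feedback.
\end{remark}

\section{Example}

We illustrate~\eqref{eq:Cstar} on the channel of~\cite[Example~7]{LW},
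for which the bounds $5/3\le C<2$ were obtained in~\cite{LS}. The proof
of Theorem~\ref{thm:main} does not depend on this section.

The state is a pair of independent fair bits $(S^{(0)},S^{(1)})$, the
input is a pair of bits $X=(A,D)$, the assistance is binary, and
\[
Y=\bigl(A,\,D\oplus S^{(A)}\bigr).
\]
Let $\Hb$ be the binary entropy function, and let $p\in(0,1/2)$ solve
$\Hb(p)=1-p$. We show that
\begin{equation}
C=2-p\approx1.773.
\end{equation}

For the lower bound, take independent bits $J,Z,E$, with $J$ and $Z$
fair and $\Pr[E=1]=p$. Set $G(s)=s^{(J)}$ and
$F(t)=(J\oplus E,\,Z\oplus t)$. Then $Y$ is uniform and $H(Y|FG)=p$,
while $H(X|GT)=1+\Hb(p)$. Both terms in~\eqref{eq:Cstar} thus equal
$2-p$.

For the upper bound, take any strategy pair. Write $e_g=H(Y|F,G=g)$, and
define the concave nondecreasing function
$\psi(e)=1+\Hb(\min\{e,1/2\})$. We claim that
\begin{equation}
H(X|T,G=g)\le\psi(e_g).\label{eq:psi}
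\end{equation}
To see this, note that $e_g\ge H(Y|F,T,G=g)$ and that, under the latter
conditioning, the input is fixed and $S$ is uniform on $g^{-1}(T)$.
Suppose $g$ partitions the states according to $s^{(j)}$. Then
$e_g\ge q$, where $q=\Pr[A\ne j\,|\,G=g]$, and
$H(X|T,G=g)\le1+\Hb(q)\le\psi(e_g)$. Any other $g$ either partitions the
states according to $s^{(0)}\oplus s^{(1)}$ or is constant on three of
them. In both cases $e_g\ge\frac34\Hb(\frac13)>\frac12$, so
$\psi(e_g)=2$ and~\eqref{eq:psi} holds trivially.

With $e=H(Y|FG)$, Jensen's inequality now bounds the minimum
in~\eqref{eq:Cstar} by $\min\{2-e,\psi(e)\}$. The first term is at most
$2-p$ when $e\ge p$, and the second is at most $2-p$ when $e\le p$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For any strategy pair, the choice
\begin{equation}
U=(F,G),\qquad V=G\label{eq:UV}
\end{equation}
gives a PMF of the form~\eqref{eq:law} with Properties~1 and~3. Since
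$(U,T)$ determines $X$, the two terms in~\eqref{eq:CI} become those
in~\eqref{eq:Cstar}. Hence $C^\star\le C^{(I)}$. It remains to prove
\[
C^{(I)}\le C\le C^\star
\]
and to find a maximizer of~\eqref{eq:Cstar} with small support.

\subsection{Direct Part}

We use Shannon's random-coding theorem~\cite{Sh48},
\cite[Ch.~3]{EGK} in the following form. Let $P_{AZ}$ be a PMF on a
finite set, let $0<R<I(A;Z)$, and draw $\lceil2^{nR}\rceil$ codewords of
length $n$ with all symbols IID~$\sim P_A$. Then there is a decoding
rule, depending on the codebook, with the following property. Whichever
codeword is sent over the memoryless channel $P_{Z|A}$, the probability
of missing its index, averaged over the codebook, is at most
$\delta_n$, where $\delta_n\to0$.

Fix a PMF of the form~\eqref{eq:law} and a rate $R>0$ below both terms
in~\eqref{eq:CI}. (If either term is zero, there is nothing to prove.)

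We may assume that $U$ and $V$ are independent. Indeed, draw a table
$\bar U=(U_v)_{v\in\set V}$ independently of $(V,S)$, with
$U_v\sim P_{U|V=v}$, and use its entry $U_V$ in the role of $U$. This
reproduces the given PMF. The PMF with $\bar U$ as the auxiliary is also
of the form~\eqref{eq:law}, and neither term in~\eqref{eq:CI} decreases,
because $U_V$ is a function of $(\bar U,V)$.

With this assumption $U$ is independent of $(V,T)$, so
\begin{equation}
R<I(U;VTX)\quad\text{and}\quad R<I(UV;Y).
\end{equation}
Shannon's theorem therefore applies to the \emph{helper's channel}
$P_{VTX|U}$ and to the \emph{receiver's channel} $P_{Y|UV}$. Let
$\delta_n$ be the larger of the two error bounds.

\subsubsection{Code Construction}
Let $N=\lceil2^{nR}\rceil$. All indices are added modulo $N$. Draw two
independent codebooks $\{\bm u(k)\}_{k\in\ZN}$ and
$\{\bm v(k)\}_{k\in\ZN}$ of length-$n$ words, with symbols IID~$\sim P_U$
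and IID~$\sim P_V$ respectively. For each $c\in\ZN$, pair the words
whose indices add up to $c$:
\begin{equation}
\set C(c)=\bigl\{\bigl(\bm u(k),\bm v(c-k)\bigr)\bigr\}_{k\in\ZN}.
\end{equation}
Since $k\mapsto c-k$ is a bijection, each $\set C(c)$ is itself a
codebook of $N$ words with all symbols IID~$\sim P_UP_V=P_{UV}$.

We use $B\ge2$ sub-blocks of length $n$. The messages are the $N^{B-1}$
tuples $(m_1,\dots,m_B)\in\ZN^B$ that sum to zero. Their running sums
\[
c_b=m_1+\dots+m_b
\]
thus start and end at a known value: $c_0=c_B=0$.

\subsubsection{Operation of the Code}
For now, the helper and the encoder may randomize. The helper enters
Sub-block~$b$ with an estimate $\hat c_{b-1}$ of $c_{b-1}$, where
$\hat c_0=0$. At the $i$-th channel use of this sub-block, the helper
and then the encoder draw
\begin{align*}
T&\sim P_{T|VS}\bigl(\cdot\,\big|\,v_i(\hat c_{b-1}),S\bigr),\\
X&\sim P_{X|UVT}\bigl(\cdot\,\big|\,u_i(m_b),v_i(c_{b-1}),T\bigr),
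\end{align*}
where $S$ is the current state. Let $\bm t_b$, $\bm x_b$, and $\bm y_b$
be the assistance, input, and output sequences of the sub-block.

\subsubsection{Decoding}
When Sub-block~$b$ ends, the helper knows
$(\bm v(\hat c_{b-1}),\bm t_b,\bm x_b)$. It treats this triple as the
output of the helper's channel, decodes it with the codebook
$\{\bm u(k)\}$, and adds the result to $\hat c_{b-1}$ to obtain
$\hat c_b$.

The receiver starts from $\tilde c_B=0$. For $b=B,\dots,1$, it decodes
$\bm y_b$ with the codebook $\set C(\tilde c_b)$, takes the result
$\tilde m_b$ as its guess of $m_b$, and sets
$\tilde c_{b-1}=\tilde c_b-\tilde m_b$.

To bound the error probability, fix a message and consider an ideal
system in which the true running sums replace all their estimates. In
each of its sub-blocks:
\begin{itemize}
\item The word $\bm v(c_{b-1})$ is IID~$\sim P_V$ and independent of
$\{\bm u(k)\}$. Given that codebook,
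$(\bm v(c_{b-1}),\bm t_b,\bm x_b)$ is thus distributed as the response
of the helper's channel to $\bm u(m_b)$.
\item Given both codebooks, $\bm y_b$ is distributed as the response of
the receiver's channel to $(\bm u(m_b),\bm v(c_{b-1}))$. Since
$c_{b-1}=c_b-m_b$, this is Word~$m_b$ of $\set C(c_b)$.
\end{itemize}
By Shannon's theorem and the union bound, all $2B$ ideal decodings
succeed with probability at least $1-2B\delta_n$. No independence
between sub-blocks is needed.

Now realize each draw of the helper, the encoder, and the channel by
means of its own independent uniform random variable. Run the actual and
the ideal systems on the same codebooks, states, and uniform variables.
If all the ideal decodings succeed, then induction on $b$ gives
$\hat c_b=c_b$ for all $b$, so the two systems have the same outputs.
Induction downward from $b=B$ then gives $\tilde m_b=m_b$ for all $b$.
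Thus every message has error probability at most $2B\delta_n$ in the
actual system too.

For any set of messages, we can therefore fix the codebooks and the
helper's and encoder's uniform variables so that the average error
probability is at most $2B\delta_n$. The scheme is then of the
form~\eqref{eq:scheme}, since the helper can recompute its own past
symbols. Blocklengths not divisible by $B$ are handled by ignoring fewer
than $B$ channel uses. Letting $n\to\infty$ shows that $C\ge R(B-1)/B$.
Since $B$, $R$, and the PMF were arbitrary, $C\ge C^{(I)}$.

\subsection{Converse Part}

Given a scheme~\eqref{eq:scheme}, leave the last argument of each
mapping open:
\begin{equation}
F_i=f_i(M,T^{i-1},\cdot\,),\qquad G_i=h_i(X^{i-1},S^{i-1},\cdot\,).
\end{equation}
Then $T_i=G_i(S_i)$ and $X_i=F_i(T_i)$, and $S_i$ is independent of
$(M,Y^{i-1},F_i,G_i)$. Given the latter tuple, $(S_i,T_i,X_i,Y_i)$ is
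therefore generated from $(F_i,G_i)$ by the rule~\eqref{eq:pair}, which
does not depend on $i$.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything
else, and write $F,G,S,T,X,Y$ for the variables at Time~$Q$. By the
above, $(F,G)$ is a strategy pair obeying~\eqref{eq:pair}, and
$(Q,M,Y^{Q-1})\to(F,G)\to Y$ is a Markov chain. Hence
\begin{equation}
I(M;Y^n)=n\,I(M;Y|Y^{Q-1}Q)\le n\,I(FG;Y).
\end{equation}
Also, $M\to(X^nS^n)\to Y^n$ is a Markov chain and $M$ is independent of
$S^n$, so
\begin{align}
I(M;Y^n)&\le I(M;X^n|S^n)\le\sum_{i=1}^nH(X_i|X^{i-1}S^n)\nonumber\\
&\le\sum_{i=1}^nH(X_i|G_iT_i)\le n\,H(X|GT).
\end{align}
The third inequality holds because $(X^{i-1},S^n)$ determines
$(G_i,T_i)$. These two bounds and Fano's inequality give
\[
(1-\Pe)\,nR-1\le I(M;Y^n)\le nC^\star,
\]
and thus $C\le C^\star$.

Only the alphabet sizes remain. Carath\'eodory's theorem says that a
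convex combination of points in $\mathbb R^d$ is a convex combination of
at most $d+1$ of them. Take a maximizer of~\eqref{eq:Cstar}. Since
$I(FG;Y)=H(Y)-H(Y|FG)$, it remains a maximizer under any change of
$P_{FG}$ that preserves
\begin{equation}
P_{XS},\qquad H(Y|FG),\qquad H(X|GT).\label{eq:keep}
\end{equation}
Recall that a PMF on $\set X\times\set S$ has $K-1$ free entries.

First fix $g$. The pair $\bigl(P_{XS|G=g},\,H(Y|F,G=g)\bigr)$ is an
average, with weights $P_{F|G=g}$, of fixed points in $\mathbb R^K$. We
can thus preserve it with at most $K+1$ values of $F$. This also
preserves $H(X|T,G=g)$, because $T=g(S)$. Do this for every $g$.

Next hold $P_{F|G}$ fixed. The triple~\eqref{eq:keep} is an average,
with weights $P_G$, of fixed points in $\mathbb R^{K+1}$. We can thus
preserve it with at most $K+2$ values of $G$.

For the resulting maximizer, define $U$ and $V$ by~\eqref{eq:UV}, with
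their supports as alphabets. They attain~\eqref{eq:CI}, have
Properties~1 and~3, and satisfy~\eqref{eq:card}. Since $|\set T|\ge2$,
we have $K+2\le L$, so $|\set V|\le L$ and $|\set U|\le L^2$. This
implies Property~2 when $|\set X|\ge2$. When $|\set X|=1$, there is only
one mapping $F$, so $|\set U|=|\set V|\le L$, and Property~2 again
holds.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Sh58}
C.~E. Shannon, ``Channels with side information at the transmitter,''
\emph{IBM J. Res. Dev.}, vol.~2, pp.~289--293, 1958.

\bibitem{LW}
A.~Lapidoth and L.~Wang, ``State-dependent DMC with a causal helper,''
\emph{IEEE Trans. Inf. Theory}, vol.~70, no.~5, pp.~3162--3174, 2024.

\bibitem{LS}
A.~Lapidoth and Y.~Steinberg, ``The state-dependent channel with a
rate-limited cribbing helper,'' arXiv:2401.12763, 2024. Journal version:
\emph{Entropy}, vol.~26, no.~7, art.~570, 2024.

\bibitem{WvdM}
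F.~M.~J. Willems and E.~C. van der Meulen, ``The discrete memoryless
multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf.
Theory}, vol.~31, no.~3, pp.~313--327, 1985.

\bibitem{Co72}
T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~18, no.~1, pp.~2--14, 1972.

\bibitem{WSBK}
L.~Wang, E.~\c{S}a\c{s}o\u{g}lu, B.~Bandemer, and Y.-H. Kim, ``A
comparison of superposition coding schemes,'' arXiv:1302.1258, 2013.

\bibitem{EGK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge
University Press, 2011.

\bibitem{CEG}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay
channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5,
pp.~572--584, 1979.

\bibitem{RY}
P.~Razaghi and W.~Yu, ``Parity forwarding for multiple-relay networks,''
arXiv:0711.2712, 2007.

\bibitem{SK}
S.~Sigurj\'onsson and Y.-H. Kim, ``On multiple user channels with causal
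state information at the transmitters,'' arXiv:cs/0508096, 2005.

\bibitem{Kr}
G.~Kramer, ``Information networks with in-block memory,''
arXiv:1206.5389, 2012.

\bibitem{Sh48}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell
Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.

\end{thebibliography}

\end{document}
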